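# The Exact Cost of Including the Candidate SNP in the Kinship Matrix

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear mixed models (LMMs) for genome-wide association studies (GWAS) are often fitted with the candidate SNP left in the kinship matrix. Wang, Aragam and Xing stated a bound on the resulting change in the effect estimate, under the hypothesis that the estimated variance ratio changes little. We remove that hypothesis and find the exact size of the change. Our main result is a finite-sample bound and first-order expansion for a fixed genotype matrix. It allows non-Gaussian effects, concerns the global REML maximizer, and requires only polylogarithmic effective rank. It gives a necessary and sufficient condition for the earlier conclusion, and shows that the earlier theorem is false as stated. For $n$ samples and $q$ independent SNPs with $\log^2 n\ll q\ll n^2$, the change is of exact order $1/\sqrt{n\max(n,q)}$ standard errors, with explicit limit laws. We also bound the sum of squared changes over a whole scan.

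## 1 Introduction

An LMM association scan becomes much cheaper when a single kinship matrix, and a single fit of the variance components, is used for all SNPs (Kang et al., 2010; Zhang et al., 2010). Each tested SNP then also appears in the random effect (Listgarten et al., 2012; Yang et al., 2014). If the variance components are held fixed, this does not alter the effect estimate (Gianola et al., 2016). In practice they are estimated, and their estimates depend on the kinship matrix. Theorem 3.1 of Wang, Aragam and Xing (2021) addresses this dependence, but it assumes that the shift in the estimates is small. This paper answers the remaining question: *How far does the effect estimate move when the candidate SNP is included and the model is refitted?*

| Work | Kinship matrix | Variance ratio | Outcome |
|---|---|---|---|
| Gianola et al. (2016) | arbitrary | held fixed | equal effect estimates |
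| Wang et al. (2021) | arbitrary | shift assumed small | ratio bound, invalid as stated (§3.2) |
| Jiang et al. (2016); Dicker and Erdogdu (2017) | i.i.d. SNPs; well conditioned | one fit at a time | relative shift bounded at best by order $n^{-1/2}$ |
| This paper | polylogarithmic effective rank | both fits jointly | relative shift, and error in standard errors, of exact order $n^{-1}$ |

*Table 1. Results bearing on the inclusion of the candidate SNP. Rates are shown for independent SNPs with $q\asymp n$.*

Table 1 places our results beside earlier work. They are organized as follows.

- In §3.1 we bound the error for a fixed genotype matrix and compute its leading term.
- In §3.2 we show that the bound is sharp along every sufficiently informative sequence of genotype matrices.
- In §3.3 we derive limit laws for independent SNPs.
- In §3.4 we control all SNPs of a scan simultaneously.

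All proofs are in the supplement.

## 2 Background

### 2.1 The mixed model

Let $y\in\mathbb R^n$ be the trait, $x\ne0$ the candidate SNP, and $Z\in\mathbb R^{n\times q}$ the other SNPs. Except in §3.3, the genotypes are fixed. We assume
$$y=\beta x+Z\alpha+f+\varepsilon. \tag{1}$$
The fixed vector $f$ represents confounding that the analyst ignores. The variables $\alpha_j/\sigma_u$ and $\varepsilon_i/\sigma_\varepsilon$ are independent, with mean zero, variance one and sub-Gaussian norm at most $\psi$. Each $\varepsilon_i/\sigma_\varepsilon$ has a density bounded by $\psi$. The effects need no density, so they may vanish with any fixed probability. The *Gaussian model* is the case in which $f=0$ and $\alpha,\varepsilon$ are Gaussian. Put $\delta=\sigma_\varepsilon^2/\sigma_u^2\in(0,\infty)$.

For a kinship matrix $K$ and $s>0$, define
$$\hat\beta(K;s)=\frac{x^T(sI+K)^{-1}y}{x^T(sI+K)^{-1}x},\qquad
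\mathcal L(K;s)=\log\det(sI+K)+n\log\{y^T(sI+K)^{-1}y\}.$$
Both are extended to $s\in[0,\infty]$ by taking limits. Let $\hat\delta(K)$ be any global minimizer of $\mathcal L(K;\cdot)$. One exists almost surely: if $K\neq0$ is singular, then $y$ is almost surely outside its range and $\mathcal L(K;0)=+\infty$.

This is the REML fit under the null model. Covariates can be removed first by a matrix with orthonormal rows, in which case $n$ is the residual dimension. The proofs for fixed genotypes are unchanged by this step.

### 2.2 The kinship matrix

We compare $K_0=ZZ^T$ with $K_1=ZZ^T+xx^T$, and write
$$\hat\delta_i=\hat\delta(K_i),\qquad \hat\beta_i=\hat\beta(K_i;\hat\delta_i),\qquad \Delta=\hat\delta_1-\hat\delta_0.$$
Rescaling $K_i$ does not change $\hat\beta_i$. By the Sherman–Morrison formula, $(sI+K_1)^{-1}x$ is a multiple of $(sI+K_0)^{-1}x$. Hence
$$\hat\beta(K_1;s)=\hat\beta(K_0;s). \tag{2}$$
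This identity is known (Rao, 1967; Gianola et al., 2016; Wang et al., 2021, Lemma S1.1).

If $x$ is also a fixed effect in the REML step, the restricted likelihood depends on $K$ only through contrasts orthogonal to $x$. Then $\Delta=0$ and the two estimates are equal. The question therefore concerns the null fit, which is the fit that can be shared between SNPs.

Theorem 3.1 of Wang et al. (2021) asserts that
$$\frac1{1+\epsilon}<\frac{\hat\beta_1}{\hat\beta_0}<1+\epsilon \tag{3}$$
under two conditions. First, $1+\epsilon$ is smaller than the condition number of $\hat\delta_0I+K_0$. Second, the shift $\Delta$, measured on the scale $K/n$, is smaller than $\gamma(Z)\epsilon$. Here $\gamma(Z)$ is a function of $\hat\delta_0$ and the extreme eigenvalues of $K_0$.

No bound on $\Delta$ is given there. The results of Jiang et al. (2016) and Dicker and Erdogdu (2017) control one variance estimate at a time, so they miss the cancellation between the two fits. The bounds of Dicker and Erdogdu also deteriorate with the largest eigenvalue, which population structure makes large.

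Expanding a plug-in estimator in the variance parameters is classical (Kackar and Harville, 1984), as are one-step approximations for deleted observations (Christensen, Pearson and Johnson, 1992). We apply these ideas to a deleted SNP, with remainders that are uniform over genotype matrices.

## 3 Error Analysis of the Fixed Effect Estimator

### 3.1 Error analysis for a fixed genotype matrix

Let $V=\delta I+K_0$ and $A=\delta V^{-1}$, so that $0\prec A\preceq I$. Define
$$\bar a=\frac{\operatorname{tr}A}{n},\qquad B=A-\bar aI,\qquad J=\operatorname{tr}B^2,\qquad r=\frac{J}{\|B\|^2}.$$
In the Gaussian model with $\beta=0$, the efficient Fisher information for $\log\delta$ is $J/2$. The effective rank $r$ satisfies $J\le r\le n$.

The candidate SNP enters through
$$\kappa=x^TV^{-1}x,\quad \ell=\frac{\kappa}{1+\kappa},\quad u=\frac{V^{-1/2}x}{\sqrt\kappa},\quad a=u^TAu,\quad v=\|Au-au\|.$$
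If $v=0$, then $x$ is an eigenvector of $K_0$ and $\hat\beta_1=\hat\beta_0$. We assume $v>0$, which implies $J>0$ and $0<\bar a<1$. Put $u_\perp=(Au-au)/v$. Our replacement for $\gamma(Z)$ is the tolerance
$$\Gamma=\frac{J}{\ell\,v\,\nu},\qquad \nu=a+\bar a+v\le3. \tag{4}$$

When $\delta$ is known, the standard error of the effect estimate is $\mathrm{se}=\sigma_u/\sqrt\kappa$. The standardized error, effect and confounding are
$$E=\frac{\hat\beta_1-\hat\beta_0}{\mathrm{se}},\qquad \mu=\frac{\beta}{\mathrm{se}},\qquad \chi=\frac{\|V^{-1/2}f\|}{\sigma_u}.$$
Finally, let $g=V^{-1/2}y/\sigma_u$ and
$$z=u^Tg,\qquad w=u_\perp^Tg,\qquad \Phi=\{(2-\ell)a-\bar a\}z^2+2vzw-a.$$
In the Gaussian model, $z\sim\mathcal N(\mu,1)$ and $w\sim\mathcal N(0,1)$ are independent. The fitted standard errors are defined by
$$\widehat{\mathrm{se}}_i^{\,2}=\frac{y^T(\hat\delta_iI+K_i)^{-1}y}{n\,x^T(\hat\delta_iI+K_i)^{-1}x}.$$

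In all results for fixed genotypes, the positive constants $c,C,C_0,C_1$ and those implicit in $O(\cdot)$ depend only on $\psi$.

**Theorem 3.1.** *Let $L\ge L_0:=\log\{3n(1+\|K_1\|/\delta)\}$ and $\Lambda=L(L+\mu^2+\chi^2)$. Suppose that $r\ge C_0\Lambda$. There are an event $\Omega$ with $\mathbb P(\Omega)\ge1-e^{-L}$ and a random variable $N\ge1$ with*
$$\mathbb P(N>2\chi+t)\le Ce^{-ct^2}\qquad(t\ge0)$$
*such that the following hold on $\Omega$, with $M=|\mu|+N$.*

*(a) We have*
$$|E|\le C\,\frac{\kappa v}{J}\,NM^2,\qquad \Big|\frac{\hat\beta_0}{\mathrm{se}}-z\Big|\le\frac{CNM}{\sqrt r}.$$

*(b) Whenever also $J\ge C_0\min\{\Lambda,(1+\kappa)M^2\}$, we have $|E|\le CNM^2/\Gamma$ and*
$$\Gamma E=\frac{w\Phi}{\nu}+O\Big(\frac{NM^3}{\sqrt J}\Big),\qquad
\Gamma v\,\frac{\Delta}{\delta}=-\frac{\Phi}{\nu}+O\Big(\frac{M^3}{\sqrt J}\Big), \tag{5}$$
$$\frac{\widehat{\mathrm{se}}_1}{\widehat{\mathrm{se}}_0}=\sqrt{1+\kappa}\,\Big\{1+O\Big(\frac M{\sqrt J}\Big)\Big\}. \tag{6}$$

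The leading term of $E$ is thus $\ell v\,w\Phi/J$. Three features deserve comment.

- Nothing is assumed about $\Delta$. Its value is one of the conclusions.
- Suppose the SNPs have squared norm $O(n)$ and $\delta\asymp q$, which corresponds to a fixed heritability. Then $L_0=O(\log n)$. For bounded $\mu$ and $\chi$, it suffices that $r\ge C\log^2n$ in (a) and $J\ge C\log^2n$ in (b), with a constant depending on these bounds.
- Linkage disequilibrium, relatedness and stratification are otherwise unrestricted. The kinship matrix may be singular, and its largest eigenvalue enters the hypothesis only through a logarithm.

### 3.2 Sharpness of the tolerance

The next result says exactly when (3) holds.

**Corollary 3.2.** *Consider any sequence of Gaussian models with $\mu$ bounded and $J/L_0^2\to\infty$, and any deterministic sequence $\epsilon>0$.*

*(i) The probability of (3) tends to one if and only if $\epsilon\Gamma\to\infty$. It tends to zero if $\epsilon\Gamma\to0$.*

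*(ii) If $\beta=0$, then $\mathbb P(\Delta\ne0)\to1$, and*
$$\frac{\delta}{v\Delta}\Big(\frac{\hat\beta_1}{\hat\beta_0}-1\Big)$$
*converges in distribution to the standard Cauchy law.*

By (i), $\Gamma$ cannot be improved in order along any such sequence.

Part (ii) contradicts Theorem 3.1 of Wang et al. (2021). Take $\beta=0$ and independent SNPs as in §3.3, with $q/n\to\zeta>1$. The extreme eigenvalues of $K_0/n$ have distinct positive limits (Bai and Silverstein, 2010). By this and the calculations in S1 and S3, the quantities $\gamma(Z)$, $v$ and $\delta/n$ have positive finite limits.

Choose $\epsilon=2|\Delta|/\{n\gamma(Z)\}$, which tends to zero by (5). Both hypotheses of that theorem then hold with probability tending to one. Its conclusion would bound the variable in (ii) in absolute value by $2\delta/\{nv\gamma(Z)\}$, which has a finite limit. Since the Cauchy law is unbounded, the conclusion fails with probability bounded away from zero.

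The gap is in Lemma S1.2 of that paper. Its proof takes extreme values of positive weights out of a sum whose terms can have either sign.

### 3.3 Error analysis for independent SNPs

Theorem 3.2 of Wang et al. (2021) concerns the limit of $\gamma(Z)$ for independent SNPs. In this setting we can give the limit of the error itself. We hold the heritability $1/(1+\delta_0)$ fixed.

**Theorem 3.3.** *Let $f=0$ and $\delta=q\delta_0$ with $\delta_0>0$ fixed. Let the entries of $[Z,x]$ be i.i.d. from a fixed sub-Gaussian law with mean zero and variance one, independent of $(\alpha,\varepsilon)$. Suppose that $n\to\infty$ and $\mu\to\mu_0\in\mathbb R$ in probability. Let $G_1\sim\mathcal N(\mu_0,1)$ and $G_2\sim\mathcal N(0,1)$ be independent.*

*(i) If $\log^2n\ll q\ll n$, then $nE\Rightarrow\mathcal N(0,\delta_0)$.*

*(ii) If $q/n\to\zeta\in(0,\infty)$, let $\ell_*$ be the root in $(0,1)$ of $(1-\ell_*)(1-\zeta\ell_*)=\zeta\delta_0\ell_*$. Then*
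$$\sqrt{nq}\,E\Rightarrow\sqrt{\frac{1-\ell_*}{(1-\zeta\ell_*^2)^3}}\;G_2\Bigg\{(1-\ell_*+\zeta\ell_*^2)G_1^2+2\ell_*\sqrt{\frac{\zeta(1-\ell_*)}{1-\zeta\ell_*^2}}\,G_1G_2-1\Bigg\}.$$

*(iii) If $n\ll q\ll n^2$, then $\sqrt{nq}\,E\Rightarrow G_2(G_1^2-1)$.*

*(iv) For every sequence $q\ge n$, we have $E=O_P((nq)^{-1/2})$. In the Gaussian model with $q\gg n^2$, we have $\mathbb P(\hat\beta_1=\hat\beta_0)\to1$.*

The regimes can be read as follows.

- With few SNPs, the error is of order $1/n$ standard errors, whatever the value of $q$ in the range of (i).
- With many SNPs, the limit law does not depend on the heritability, the genotype distribution or the distribution of the effects.
- When $q\gg n^2$, the heritability cannot be estimated and both fits reach the same boundary point. This is why the range in (iii) ends at $n^2$.

### 3.4 Error analysis over the whole genome

Let $X=[x_1,\dots,x_p]$ be a fixed matrix with nonzero columns. Let $y=X\alpha+\varepsilon$, with $\alpha$ and $\varepsilon$ distributed as in §2.1. Write $E_j$ and $\kappa_j$ for the quantities of §3.1 when $x_j$ is the candidate. Put $\bar\kappa=\max_j\kappa_j\le\max_j\|x_j\|^2/\delta$. Let $J_*$ be the value of $J$ computed from $XX^T$.

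**Theorem 3.4.** *Let $L\ge\log\{3np(1+\|XX^T\|/\delta)\}$, and suppose that $J_*\ge C_1(1+\bar\kappa)L^2$. There is an event $\Omega$ of probability at least $1-e^{-L}$ such that*
$$\mathbb E\Big[\mathbf 1_\Omega\sum_{j=1}^pE_j^2\Big]\le\frac{C\,\bar\kappa(1+\bar\kappa)^2}{J_*}.$$

The left side is a sum over $p$ SNPs, yet the right side has no factor $p$. For independent SNPs with $n\le p\ll n^2/\log^2n$, we have $\bar\kappa=O_P(n/p)$ and $J_*\asymp n^2/p$. The whole vector of standardized estimates then moves by $O_P(n^{-1/2})$ in Euclidean norm.

## 4 Discussion

### 4.1 Test statistics

A stable effect estimate does not imply a stable $p$-value. By (6), the Wald statistics $T_i=\hat\beta_i/\widehat{\mathrm{se}}_i$ satisfy
$$\frac{T_1}{T_0}=\sqrt{1-\ell}\;\frac{\hat\beta_1}{\hat\beta_0}\,\{1+O(M/\sqrt J)\}.$$
To first order, including the candidate SNP affects the test only through the reported standard error. This agrees with the loss of power described by Listgarten et al. (2012) and Yang et al. (2014).

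### 4.2 Scope of the results

The condition $r\ge C_0\Lambda$ excludes very large effects, very strong unmodelled confounding, and kinship matrices with only a few informative directions. Sharpness for arbitrary genotypes is proved in the Gaussian model with bounded $\mu$. We delete one SNP at a time. Deleting a chromosome is a different problem, because (2) then fails. We have not optimized constants, and we report no experiments.

## 5 Conclusion

Including the candidate SNP in the kinship matrix moves its estimated effect by about $\ell v\,w\Phi/J$ standard errors. This formula replaces an assumption on the variance estimates by an explicit calculation, and it identifies $\Gamma$ as the sharp tolerance. For effect estimation, a shared kinship matrix is accurate across an entire scan. For testing, the factor $\sqrt{1-\ell}$ remains.

---

# Supplement

## S1 Proof of Theorem 3.1

We first change the parameter and construct $\Omega$. Three lemmas then locate both global minimizers, show that the criterion is strongly convex near them, and compute the perturbation caused by $xx^T$.

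We use two published facts.

**(F1)** (Rudelson and Vershynin, 2013, Theorems 1.1 and 2.1.) Let $\eta$ have independent coordinates with mean zero, variance one and sub-Gaussian norm at most $\psi$. For a fixed matrix $G$, square in the second case, each of the events
$$\big|\|G\eta\|-\|G\|_F\big|>t\|G\|,\qquad |\eta^TG\eta-\operatorname{tr}G|>t\|G\|_F+t^2\|G\|$$
has probability at most $2e^{-ct^2}$. By Hoeffding's inequality, so does $|b^T\eta|>t\|b\|$ for a fixed vector $b$.

**(F2)** (Rudelson and Vershynin, 2015, Theorem 1.2.) Consider independent variables with densities bounded by $\psi$. Any linear combination of them with a unit coefficient vector has a density bounded by $\sqrt2\,\psi$.

Write $\lambda=\|B\|\le1$ and $d=a-\bar a$. Then $Bu=du+vu_\perp$, so $|d|\le\lambda$ and $v\le\lambda$. Let $\Pi=I-uu^T$ and $B_\perp=\Pi B\Pi$. The constant $C_0$ is chosen last, and the constants $C$ do not depend on it.

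### Change of parameter

Put
$$t=t(s)=\frac{s-\delta}{\delta+(s-\delta)\bar a},\qquad\text{so that}\qquad \frac s\delta=1+\frac{t}{1-\bar at}.$$
This maps $[0,\infty]$ increasingly onto $\mathcal I=[-1/(1-\bar a),\,1/\bar a]\supset[-1,1]$. Let $\hat t_i=t(\hat\delta_i)$. For $0<s<\infty$ and $i\in\{0,1\}$,
$$V^{-1/2}(sI+K_i)V^{-1/2}=\frac{I+tB+i\,(1-\bar at)\kappa\,uu^T}{1-\bar at}. \tag{S1}$$
With $R_t=(I+tB)^{-1}$, define
$$Q_t=g^TR_tg,\qquad m_t=u^TR_tu,\qquad z_t=\frac{u^TR_tg}{m_t},$$
$$\kappa_t=(1-\bar at)\kappa m_t,\qquad \ell_t=\frac{\kappa_t}{1+\kappa_t},\qquad P_t=\ell_tm_tz_t^2.$$

The criterion $\mathcal L$ is unchanged when $sI+K$ is multiplied by a positive scalar. By (S1), the determinant lemma and Sherman–Morrison, $\mathcal L(K_i;s)$ equals $F_i(t)$ up to an additive constant, where
$$F_0(t)=\log\det(I+tB)+n\log Q_t,\qquad F_1=F_0+D,$$
$$D(t)=\log(1+\kappa_t)+n\log(1-P_t/Q_t).$$
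By (2), $\hat\beta_i=\mathrm{se}\cdot z_{\hat t_i}$. Therefore
$$E=z_{\hat t_1}-z_{\hat t_0}. \tag{S2}$$

### The variable $N$ and the event $\Omega$

Write $g=\mu u+\xi$, where
$$\xi=V^{-1/2}f/\sigma_u+W\eta,\qquad W=V^{-1/2}[Z,\sqrt\delta I],\qquad \eta=(\alpha/\sigma_u,\ \varepsilon/\sigma_\varepsilon).$$
Note that $WW^T=I$. Consider the inequalities
$$\begin{gathered}
\big|\|\xi\|-\sqrt n\big|\le N,\qquad \big|\|B\xi\|-\sqrt J\big|\le\lambda N,\qquad |\xi^TB\xi|\le N\sqrt J+\lambda N^2,\\
|u^T\xi|\le N,\qquad |u_\perp^TB_\perp^k\xi|\le(k+1)\lambda^kN\quad(k\ge0).
\end{gathered} \tag{S3}$$
Let $N_0\ge1$ be the least number for which they hold with $W\eta$ in place of $\xi$. Since $\operatorname{tr}B=0$, (F1) and a union bound give $\mathbb P(N_0>t)\le Ce^{-ct^2}$.

Set $N=N_0+2\chi$. Then (S3) holds for $\xi$. Indeed, the shift adds at most $2\chi(\sqrt J+\lambda N_0)+\lambda\chi^2$ to the quadratic form, and the other bounds follow from the triangle inequality. In particular, $|w|\le N$ and $|z|\le M$.

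Fix $i\in\{0,1\}$. Let $\tau_1\le\dots\le\tau_n$ be the eigenvalues of $K_i$. Let $h_1,\dots,h_n$ be the coordinates of $(\delta I+K_i)^{-1/2}y/\sigma_u$ in a corresponding orthonormal eigenbasis. Call $H\subset\{1,\dots,n\}$ a *segment* if it has the form $\{1,\dots,k\}$ or $\{k,\dots,n\}$.

Put $U=|\mu|+\chi+1+C\sqrt L$ and $T=CL\ge\max(1,\log n)$. Let $\Omega$ be the event that $N_0\le C\sqrt L$ and that, for both values of $i$,
$$\big|\|h_H\|-\sqrt{|H|}\big|\le U\ \text{ for all segments }H,\qquad \min_jh_j^2\ge e^{-T}. \tag{S4}$$

We check that $\mathbb P(\Omega)\ge1-e^{-L}$ when these constants are large. The matrix $S_i=(\delta I+K_i)^{-1/2}V^{1/2}$ is a contraction, and $I-S_iS_i^T$ has rank at most one. If $\Pi_H$ projects onto the eigenvectors indexed by $H$, it follows that
$$\|\Pi_HS_iW\|\le1,\qquad |H|-1\le\|\Pi_HS_iW\|_F^2\le|H|.$$
The nonrandom part of $S_ig$ has norm at most $|\mu|+\chi$. By (F1) and a union bound over at most $4n$ segments, the first part of (S4) fails with probability at most $e^{-L}/3$.

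Given $\alpha$, (F2) bounds the density of $h_j$ by $\sqrt2\,\psi(1+\|K_1\|/\delta)^{1/2}$. So the second part of (S4) fails with probability at most $Ce^{L-T/2}\le e^{-L}/3$. The bound on $N_0$ also fails with probability at most $e^{-L}/3$.

The rest of the proof is deterministic and takes place on $\Omega$. There
$$M^2+U^2T\le C\Lambda\le Cr/C_0. \tag{S5}$$
In particular, we may assume $U\le\sqrt n/2$.

### Location of the global minimizers

**Lemma S1.1.** *For $i=0,1$, we have $\hat t_i^{\,2}J\le C\Lambda$.*

*Proof.* The weights in the likelihood are monotone in the eigenvalues. As in isotonic regression, this means that only partial sums need to be controlled.

Take $s\in(0,\infty)$ with $\mathcal L(K_i;s)\le\mathcal L(K_i;\delta)+1$. It suffices to bound $t(s)$ for all such $s$, because $\hat\delta_i$ is a limit of such points. Put
$$\omega_j=c_s\,\frac{\delta+\tau_j}{s+\tau_j},$$
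with $c_s>0$ chosen so that $\sum_j\omega_jh_j^2=n$. Then
$$\sum_j(\omega_jh_j^2-\log\omega_j)=n+n\log\frac{\|h\|^2}{n}+\mathcal L(K_i;s)-\mathcal L(K_i;\delta)\le\|h\|^2+1.$$

For $\theta>0$, the sets $H_\theta^\pm=\{j:\pm\log\omega_j>\theta\}$ are segments or empty. Use the identity
$$(\omega-1)h_j^2-\log\omega=\int_0^{\log\omega}(e^\theta h_j^2-1)\,d\theta.$$
The preceding inequality becomes
$$\int_0^\infty\big(e^\theta\|h_{H_\theta^+}\|^2-|H_\theta^+|\big)d\theta+\int_0^\infty\big(|H_\theta^-|-e^{-\theta}\|h_{H_\theta^-}\|^2\big)d\theta\le1. \tag{S6}$$

Both integrands are nonnegative for $\theta\ge T$. For the first, this follows from $h_j^2\ge e^{-T}$. For the second, it follows from $\|h_H\|^2\le|H|(1+U)^2\le n|H|$.

Let $\theta_*=\min(\theta,1)$, so that $e^\theta\ge1+\theta_*$ and $e^{-\theta}\le1-\theta_*/2$. For a segment of size $k$, (S4) gives $|\|h_H\|^2-k|\le2U\sqrt k+U^2$. Each integrand, with $k$ the size of its segment, is therefore at least
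$$\frac{\theta_*k}2-4U\sqrt k-2U^2\ \ge\ \frac{\theta_*k}4-\min\Big\{\frac{16U^2}{\theta_*},\,4U\sqrt n\Big\}-2U^2.$$
Splitting at $n^{-1/2}$ and at $1$, the minimum integrates over $[0,T]$ to at most $4U+8U^2\log n+16U^2T$. Also,
$$\int_0^T\theta_*\big(|H_\theta^+|+|H_\theta^-|\big)\,d\theta\ge\frac12\sum_j\min(1,\log^2\omega_j).$$
Hence (S5) and (S6) give
$$\sum_j\varphi(\tau_j)\le C\Lambda,\qquad\text{where }\ \varphi(\tau)=\min\Big\{1,\log^2\Big(c_s\frac{\delta+\tau}{s+\tau}\Big)\Big\}. \tag{S7}$$

The function $\varphi$ has total variation at most $2$ on $[0,\infty)$. The eigenvalues of $K_0$ and $K_1$ interlace. So, for either $i$, (S7) also holds with the eigenvalues of $K_0$, after $2$ is added to the right side.

Let $b_1,\dots,b_n$ be the eigenvalues of $B$, and define
$$\Psi(t)=\frac1n\sum_{j,k}\min\Big\{1,\log^2\frac{1+tb_j}{1+tb_k}\Big\}.$$
By (S1), the $(j,k)$ term at $t=t(s)$ is at most $2\varphi(\tau_j)+2\varphi(\tau_k)$, where the $\tau_j$ are now the matching eigenvalues of $K_0$. Thus $\Psi(t(s))\le C\Lambda$.

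Each term of $\Psi$ is nondecreasing as $t$ moves away from zero in either direction. If $|t|\lambda\le1/4$, the absolute value of its logarithm lies between $\frac45|t||b_j-b_k|$ and $1$. Since $n^{-1}\sum_{j,k}(b_j-b_k)^2=2J$, we obtain
$$\Psi(t)\ge\min(t^2J,\ r/16).$$
For large $C_0$ we have $r/16>C\Lambda$, and so $t(s)^2J\le C\Lambda$. ∎

Let $\mathcal T=\{t\in\mathcal I:|t|\lambda\le c_0\}$, where $c_0\le1/4$ is a small constant fixed in the next lemma. By Lemma S1.1, $|\hat t_i|\lambda\le C\sqrt{\Lambda/r}$. Both minimizers therefore lie in the interval $\mathcal T$ when $C_0$ is large. The formulas for $F_i$ and $z_t$ extend smoothly to any endpoint of $\mathcal I$ that belongs to $\mathcal T$.

### Curvature of the criterion

**Lemma S1.2.** *Let $\rho=|t|\lambda+M/\sqrt r$. For $t\in\mathcal T$,*
$$Q_t=n\{1+O(\rho)\},\qquad |Q_t'|\le C(M\sqrt J+|t|J),\qquad F_0''(t)=J\{1+O(\rho)\}\ge J/2.$$
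*Moreover,*
$$|\hat t_0|\le\frac{CM}{\sqrt J},\qquad |\hat t_1-\hat t_0|\le\frac4J\sup|D'(t)|, \tag{S8}$$
*where the supremum is over $t$ between $\hat t_0$ and $\hat t_1$.*

*Proof.* By (S5), $\lambda M\le\sqrt J$. By (S3), $|u^TB\xi|\le2\lambda N$, and hence
$$\big|\|g\|-\sqrt n\big|\le M,\qquad \big|\|Bg\|-\sqrt J\big|\le\lambda M,\qquad |g^TBg|\le N\sqrt J+2\lambda M^2\le3M\sqrt J.$$
The matrix $R_t$ commutes with $B$ and has eigenvalues $1+O(|t|\lambda)$. Since $r\le n$, this gives the estimate for $Q_t$. It also gives
$$|Q_t'|=|g^TBR_t^2g|\le|g^TBg|+C|t|\,\|Bg\|^2,\qquad Q_t''=2g^TB^2R_t^3g=2J\{1+O(\rho)\}.$$
The first of these is the stated bound on $Q_t'$, which can be written $|Q_t'|\le C\rho J/\lambda$. Thus $n(Q_t'/Q_t)^2\le C\rho^2Jr/n\le C\rho^2J$, and
$$F_0''(t)=-\operatorname{tr}(B^2R_t^2)+n\frac{Q_t''}{Q_t}-n\Big(\frac{Q_t'}{Q_t}\Big)^2=J\{1+O(\rho)\}.$$
This is at least $J/2$ when $c_0$ is small and $C_0$ is large.

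Since $\operatorname{tr}B=0$,
$$F_0'(0)=-n\,g^TBg/\|g\|^2=O(M\sqrt J). \tag{S9}$$
The inequality $0\ge F_0(\hat t_0)-F_0(0)\ge-|F_0'(0)\hat t_0|+J\hat t_0^{\,2}/4$ gives the bound on $\hat t_0$.

Finally, $\hat t_0$ minimizes $F_0$ on $\mathcal T$, and $F_1(\hat t_1)\le F_1(\hat t_0)$. Therefore
$$\frac J4(\hat t_1-\hat t_0)^2\le F_0(\hat t_1)-F_0(\hat t_0)\le D(\hat t_0)-D(\hat t_1).$$
The mean value theorem completes the proof. ∎

### The rank-one perturbation

Solving $(I+tB)R_tu=u$ along $u$ and orthogonally to $u$ gives
$$\frac{R_tu}{m_t}=u-tv(I+tB_\perp)^{-1}u_\perp,\qquad \frac1{m_t}=1+td-t^2v^2u_\perp^T(I+tB_\perp)^{-1}u_\perp.$$
The vector $(I+tB_\perp)^{-1}u_\perp$ is orthogonal to $u$. Hence
$$z_t=z-tv\,u_\perp^T(I+tB_\perp)^{-1}\xi,\qquad z_t'=-v\,u_\perp^T(I+tB_\perp)^{-2}\xi.$$
Expanding in powers of $tB_\perp$ and using (S3), we obtain on $\mathcal T$
$$z_t=z+O(|t|vN),\qquad z_t'=-v\{w+O(|t|\lambda N)\}, \tag{S10}$$
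$$m_t=1+O(|t|\lambda),\qquad m_t'=-d+O\big(|t|\lambda(|d|+v)\big). \tag{S11}$$

**Lemma S1.3.** *On $\mathcal T$ we have $|D'(t)|\le C\kappa M^2$. If also $|t|\le1/4$ and $M\le\sqrt J$, then, with $\rho_1=|t|+M/\sqrt J$,*
$$D'(t)=\ell\,\{\Phi+O(\nu M^2\rho_1)\}.$$

*Proof.* On $\mathcal T$ we have $\kappa_t\ge0$, $|z_t|\le CM$ and $0\le P_t\le CM^2$. By Lemma S1.2 and (S5), $n/(Q_t-P_t)=1+O(\rho)$. Differentiation gives
$$D'(t)=\frac{\kappa_t'}{1+\kappa_t}-\frac n{Q_t-P_t}\Big(P_t'-P_t\frac{Q_t'}{Q_t}\Big), \tag{S12}$$
where
$$\kappa_t'=\kappa\{-\bar am_t+(1-\bar at)m_t'\},\qquad \ell_t'=\frac{\kappa_t'}{(1+\kappa_t)^2},$$
$$P_t'=\ell_t'm_tz_t^2+\ell_tm_t'z_t^2+2\ell_tm_tz_tz_t'.$$

For the first claim, note that $|m_t'|\le C\lambda$, $|z_t'|\le C\lambda N$ and $|Q_t'/Q_t|\le C\lambda$. Since $(1+|t|)\lambda\le2$, we also have $|\kappa_t'|\le C\kappa$ and $\ell_t\lambda\le\kappa_t\lambda\le C\kappa$. Every term of (S12) is therefore $O(\kappa M^2)$.

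Now let $|t|\le1/4$. The ratio $\kappa_t/\kappa$ lies in $[1/2,2]$ and equals $1+O(|t|)$. Consequently
$$1+\kappa_t=(1+\kappa)\{1+O(|t|)\},\qquad \ell_t=\ell\{1+O(|t|)\}. \tag{S13}$$
Since $\bar a+d=a$ and $|d|+v\le\nu$, (S11) gives $\kappa_t'=-\kappa\{a+O(|t|\nu)\}$. Hence
$$\frac{\kappa_t'}{1+\kappa_t}=-\ell\{a+O(|t|\nu)\},\qquad \ell_t'=-\ell(1-\ell)\{a+O(|t|\nu)\}.$$
Together with (S10) and (S11), this yields
$$P_t'=-\ell\big[\{(1-\ell)a+d\}z^2+2vzw+O(|t|\nu M^2)\big].$$

Next, $J\le\operatorname{tr}A^2\le n\bar a$. So Lemma S1.2 gives $|Q_t'/Q_t|\le C\rho_1J/n\le C\rho_1\bar a$, and thus $P_tQ_t'/Q_t=O(\ell\nu M^2\rho_1)$. Substitute these estimates in (S12), using $\rho\le\rho_1$ and $(1-\ell)a+d=(2-\ell)a-\bar a$. ∎

### Completion of the proof

*Part (a).* By (S8) and Lemma S1.3,
$$|\hat t_1-\hat t_0|\le C\kappa M^2/J. \tag{S14}$$
By (S10), $|z_t'|\le CvN$ on $\mathcal T$. The bound on $E$ now follows from (S2). Also,
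$$|z_{\hat t_0}-z|\le CvNM/\sqrt J\le CNM/\sqrt r.$$

*Part (b).* We first claim that $M\le\sqrt J$ and $|\hat t_0|,|\hat t_1|\le1/4$. If $J\ge C_0\Lambda$, this follows from (S5) and Lemma S1.1. If $J\ge C_0(1+\kappa)M^2$, it follows from (S8) and (S14).

Since $|\Phi|\le C\nu M^2$, the second part of Lemma S1.3 and (S8) give
$$|\hat t_1-\hat t_0|\le C\ell\nu M^2/J\le CM/\sqrt J.$$
This proves $|E|\le CNM^2/\Gamma$. It also shows that $\rho_1\le CM/\sqrt J$ between $\hat t_0$ and $\hat t_1$.

Both minimizers are interior to $\mathcal I$, so $F_0'(\hat t_0)=0=F_0'(\hat t_1)+D'(\hat t_1)$. For some intermediate point $t^*$, therefore,
$$\hat t_1-\hat t_0=-\frac{D'(\hat t_1)}{F_0''(t^*)}=-\frac\ell J\Big\{\Phi+O\Big(\frac{\nu M^3}{\sqrt J}\Big)\Big\}.$$
By (S2), (S10) and the definition of $t$,
$$E=-v\Big\{w+O\Big(\frac{NM}{\sqrt J}\Big)\Big\}(\hat t_1-\hat t_0),\qquad \frac\Delta\delta=\frac{\hat t_1-\hat t_0}{(1-\bar a\hat t_0)(1-\bar a\hat t_1)}.$$
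These relations prove (5).

Finally, (S1) gives
$$\frac{\widehat{\mathrm{se}}_0^{\,2}}{\mathrm{se}^2}=\frac{Q_t}{nm_t}\bigg|_{t=\hat t_0},\qquad \frac{\widehat{\mathrm{se}}_1^{\,2}}{\mathrm{se}^2}=\frac{(1+\kappa_t)(Q_t-P_t)}{nm_t}\bigg|_{t=\hat t_1}.$$
Now (6) follows from Lemma S1.2, (S11), (S13) and $P_t\le CM^2$. ∎

## S2 Proof of Corollary 3.2

Apply Theorem 3.1 with $L=L_0$. Since $n\ge r\ge J\gg L_0^2$, part (b) applies and $\mathbb P(\Omega)\to1$. Also $N$ and $M$ are $O_P(1)$, and $\Gamma\ge J/3\to\infty$.

The coefficients of the polynomial $\Phi/\nu$ are bounded. They cannot all be small, because
$$\nu\le|(2-\ell)a-\bar a|+3a+v.$$
So every subsequence has a further subsequence along which $\mu\to\mu_0$ and $\Phi/\nu$ converges coefficientwise to a nonzero polynomial $\phi$. Let $G_1\sim\mathcal N(\mu_0,1)$ and $G_2\sim\mathcal N(0,1)$ be independent. By part (a) and (5), along this subsequence,
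$$\Big(\Gamma\Big(\frac{\hat\beta_1}{\hat\beta_0}-1\Big),\ \Gamma v\frac\Delta\delta\Big)\Rightarrow\big(Y,\ -\phi(G_1,G_2)\big),\qquad Y=\frac{G_2\,\phi(G_1,G_2)}{G_1}.$$

Both limits are almost surely finite and nonzero. For almost every value of $G_1$, the variable $Y$ is a nonconstant polynomial in $G_2$. Hence $Y$ is unbounded.

The event (3) is
$$-\frac{\epsilon\Gamma}{1+\epsilon}<\Gamma\Big(\frac{\hat\beta_1}{\hat\beta_0}-1\Big)<\epsilon\Gamma.$$
If $\epsilon\Gamma\to\infty$, both endpoints diverge and the probability tends to one. If $\epsilon\Gamma$ is bounded along a subsequence, the probability cannot tend to one, since $Y$ is unbounded. If $\epsilon\Gamma\to0$, it tends to zero, since $Y\neq0$ almost surely. This proves (i).

If $\beta=0$, the ratio of the two limits is $-G_2/G_1$ along every such subsequence. This ratio is standard Cauchy, which proves (ii). ∎

## S3 Proof of Theorem 3.3

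We apply Theorem 3.1 conditionally on the genotypes, with $L=L_0$. Here $\sim$ means that the ratio tends to one in probability, and constants may also depend on $\delta_0$ and the genotype law. Since $\|K_1\|/\delta\le\operatorname{tr}K_1/\delta\sim n/\delta_0$, we have $\Lambda=O_P(\log^2n)$.

We use two standard facts.

**(F3)** (Vershynin, 2018, Theorem 4.6.1.) Let $Y$ be an $m\times k$ matrix with entries as in the theorem, where $m\ge k\to\infty$. Then $\|Y^TY/m-I\|\le C\sqrt{k/m}$ with probability tending to one.

**(F4)** (Marchenko–Pastur; Bai and Silverstein, 2010, Chapter 3.) If $q/n\to\zeta\in(0,\infty)$, the spectral distribution of $ZZ^T/q$ converges to a nondegenerate law $F_\zeta$. Put $m_k=\int\{\delta_0/(\delta_0+\tau)\}^k\,dF_\zeta(\tau)$. For every $\delta_0>0$, the Stieltjes transform equation reads $1-m_1=\zeta m_1/(\zeta\delta_0+m_1)$.

For a symmetric matrix $G$ depending only on $Z$, we have $\operatorname{Var}(x^TGx\mid Z)\le C\|G\|_F^2$. In particular,
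$$x^TGx\sim\operatorname{tr}G\qquad\text{if }G\succeq0\text{ and }\operatorname{tr}G/\|G\|\to\infty. \tag{S15}$$
We also use $\kappa=x^TAx/\delta$ and $u=A^{1/2}x/\|A^{1/2}x\|$.

**Few SNPs: $q\ll n$.** By (F3), $A$ has $n-q$ eigenvalues equal to one. Its other $q$ eigenvalues are $\sim\delta_0q/n$, uniformly. Hence $\bar a\to1$, $J\sim q$, $x^TAx\sim n$ and $\ell\to1$.

Apply (S15) to $A(I-A)$ and $A(I-A)^2$. Both $1-a$ and $\|(I-A)u\|^2$ are $\sim\delta_0q^2/n^2$. Therefore
$$v^2=\|(I-A)u\|^2-(1-a)^2\sim\delta_0q^2/n^2.$$
Since $J\gg\Lambda$, (5) applies. We have $\ell v/J\sim\sqrt{\delta_0}/n$ and $\Phi=-1+o_P(1)$. Thus
$$nE=-\sqrt{\delta_0}\,w+o_P(1). \tag{S16}$$

**Proportional growth: $q/n\to\zeta$.** By (F4) and (S15), the design quantities converge. In this calculation we denote their limits by the same letters:
$$\bar a=m_1,\quad a=\frac{m_2}{m_1},\quad v^2=\frac{m_3}{m_1}-a^2,\quad \frac Jn=\bar a(a-\bar a),\quad \kappa=\frac{\bar a}{\zeta\delta_0}.$$
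The equation in (F4) becomes $1-\bar a=\zeta\ell$. Combined with the formula for $\kappa$, it shows that $\ell=\ell_*$.

Let $\partial=\delta_0\,d/d\delta_0$. From $\partial m_k=k(m_k-m_{k+1})$ we get
$$\partial\bar a=\bar a(1-a),\qquad \partial\ell=-\ell(1-\ell)a,\qquad \partial a=a(1-a)-2v^2.$$
Differentiating $1-\bar a=\zeta\ell$ gives
$$\frac a{1-a}=\frac{\bar a}{(1-\bar a)(1-\ell)},\qquad\text{that is,}\qquad a=\frac{\bar a}{1-\zeta\ell^2}.$$
The logarithmic derivative of the first identity is $\partial a/\{a(1-a)\}=1-2\ell a$. It follows that
$$v^2=\ell a^2(1-a)=a^2\ell^2\,\frac{\zeta(1-\ell)}{1-\zeta\ell^2},\qquad \frac Jn=\zeta\ell^2a\bar a,\qquad (2-\ell)a-\bar a=a(1-\ell+\zeta\ell^2).$$
In particular, $\sqrt{nq}\,\ell va/J$ tends to $\{(1-\ell)/(1-\zeta\ell^2)^3\}^{1/2}$. Since $J\asymp n$, (5) applies. It shows that $\sqrt{nq}\,E$ equals the polynomial in (ii), evaluated at $(z,w)$, plus $o_P(1)$.

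**Many SNPs: $q\gg n$.** Write $ZZ^T/q=I+\Xi$. By (F3), $\|\Xi\|\le C\sqrt{n/q}$ with probability tending to one. A variance calculation gives $\operatorname{tr}\Xi=O_P(\sqrt{n/q})$.

For $i\ne j$, the variable $q\Xi_{ij}^2$ has mean one and bounded variance. Such variables are independent when their index pairs are disjoint, so their sum has variance $O(n^3)$. The diagonal contributes $O_P(n/q)$ to $\|\Xi\|_F^2$. Hence $\|\Xi\|_F^2\sim n^2/q$.

Put $a_\infty=\delta_0/(1+\delta_0)$. Expanding the resolvent gives, in operator norm,
$$A=a_\infty I+o_P(1),\qquad B=-a_\infty(1-a_\infty)\Xi+o_P(\sqrt{n/q}).$$
Consequently $a$ and $\bar a$ tend to $a_\infty$, and $r\ge cn$ with probability tending to one. Moreover,
$$J\sim a_\infty^2(1-a_\infty)^2\frac{n^2}q,\qquad \ell\sim\kappa\sim(1-a_\infty)\frac nq.$$

By (S15), $\|Bu\|^2\sim J/n$. Since $\operatorname{tr}(AB)=J$, we have $d=O_P\{(J+\sqrt J)/n\}=o_P(\sqrt{J/n})$. So
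$$v^2=\|Bu\|^2-d^2\sim\frac Jn,\qquad \frac{\kappa v}J\sim\frac{\ell v}J\sim\frac1{a_\infty\sqrt{nq}}.$$
Theorem 3.1(a) now gives $E=O_P((nq)^{-1/2})$. Together with the proportional case and a subsequence argument, this proves the first claim of (iv).

If also $q\ll n^2$, then $J\to\infty$ while $(1+\kappa)M^2=O_P(1)$. Thus (5) applies, and
$$\sqrt{nq}\,E=w(z^2-1)+o_P(1). \tag{S17}$$

**The joint law of $(z,w)$.** Parts (i)–(iii) now follow from (S16), the proportional expansion and (S17), once we show that $(z,w)\Rightarrow(G_1,G_2)$.

We have $z-\mu=(W^Tu)^T\eta$ and $w=(W^Tu_\perp)^T\eta$, and the two coefficient vectors are orthonormal. By Lyapunov's theorem, applied conditionally on the genotypes, it suffices that their $4$-norms tend to zero in probability.

Let $G$ be symmetric and depend only on $Z$. The columns $W_j$ of $W$ have norm at most one, so
$$\mathbb E\big[\|W^TGx\|_4^4\mid Z\big]\le C\sum_j\|GW_j\|^4\le C\|G\|^2\|G\|_F^2.$$
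By (S15), it follows that $\|W^TGx\|_4/\|Gx\|\to0$ whenever $\|G\|_F/\|G\|\to\infty$.

Set $a_0=1$ in the first regime and $a_0=\bar a$ in the other two. The spectral descriptions above verify this condition for $G=A^{1/2}$ and for $G=(A-a_0I)A^{1/2}$. They also show that $|a-a_0|\le\|(A-a_0I)u\|=O_P(v)$. Since
$$u_\perp=\frac{(A-a_0I)u-(a-a_0)u}{v},$$
both $\|W^Tu\|_4$ and $\|W^Tu_\perp\|_4$ tend to zero.

**The Gaussian model with $q\gg n^2$.** The interval $\mathcal I$ stays bounded and $\lambda\to0$, so $\mathcal T=\mathcal I$ with probability tending to one. Also $J\to0$ and $\kappa=o_P(\sqrt J)$. Lemmas S1.2 and S1.3 give, for $i=0,1$,
$$\sup_{t\in\mathcal I}|F_i'(t)-F_0'(0)|=O_P(J+\kappa)=o_P(\sqrt J).$$

Now $g^TBg=\xi^TB\xi+O_P(\lambda)$, where $\xi$ is standard Gaussian. Since $r\to\infty$, Lyapunov's theorem in the eigenbasis of $B$, together with (S9), gives $F_0'(0)/\sqrt{2J}\Rightarrow\mathcal N(0,1)$.

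With probability tending to one, $F_0$ and $F_1$ are therefore strictly monotone on $\mathcal I$ in the same direction. Then $\hat t_0=\hat t_1$, and $E=0$ by (S2). ∎

## S4 Proof of Theorem 3.4

A subscript $j$ refers to the candidate $x_j$, and a star refers to the full kinship matrix. Thus $V_*=\delta I+XX^T=V_j+x_jx_j^T$. SNPs with $v_j=0$ have $E_j=0$ and can be ignored.

The matrix $A_j-A_*$ has rank one and norm at most one. Removing the trace is an orthogonal projection for the Frobenius norm. Hence $|\sqrt{J_j}-\sqrt{J_*}|\le1$, and so $r_j\ge J_j\ge J_*/4$.

Conditionally on $\alpha_j$, model (1) holds with $\beta=\alpha_j$, $f=0$ and $\mu_j^2=\kappa_j\alpha_j^2/\sigma_u^2$. With probability at least $1-e^{-2L}$, we have $\mu_j^2\le C\bar\kappa L$. In that case Theorem 3.1(b) applies with $2L$ in place of $L$, provided $C_1$ is large.

Let $\Omega_j$ be the event that this bound on $\mu_j$ holds and that the event of Theorem 3.1 occurs. Put $\Omega=\bigcap_j\Omega_j$. Then $\mathbb P(\Omega^c)\le2pe^{-2L}\le e^{-L}$.

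The tail bound for $N$ and the bound $\mathbb E\mu_j^4\le C\kappa_j^2$ give
$$\mathbb E[\mathbf 1_\Omega E_j^2]\le\frac{C\ell_j^2v_j^2(1+\kappa_j)^2}{J_*^2}=\frac{C\kappa_j^2v_j^2}{J_*^2}. \tag{S18}$$

It remains to sum over $j$. The matrix
$$\mathsf P_j=\lim_{b\to\infty}(V_j+b\,x_jx_j^T)^{-1}$$
is unchanged when $V_j$ is replaced by $V_*$. By Sherman–Morrison, therefore,
$$\mathsf P_j=V_j^{-1/2}(I-u_ju_j^T)V_j^{-1/2}=V_*^{-1/2}\,\Pi_{*j}\,V_*^{-1/2},$$
where $\Pi_{*j}$ projects onto the orthogonal complement of $V_*^{-1/2}x_j$. Also $V_j^{-1}x_j=(1+\kappa_j)V_*^{-1}x_j$. It follows that
$$\kappa_jv_j^2=\delta^2x_j^TV_j^{-1}\mathsf P_jV_j^{-1}x_j=(1+\kappa_j)^2\|\Pi_{*j}A_*V_*^{-1/2}x_j\|^2\le(1+\kappa_j)^2\|B_*V_*^{-1/2}x_j\|^2.$$
The last step holds because $\Pi_{*j}$ annihilates $V_*^{-1/2}x_j$, so $A_*$ may be replaced by $B_*$.

Finally, $\sum_jV_*^{-1/2}x_jx_j^TV_*^{-1/2}=I-A_*\preceq I$. Hence
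$$\sum_j\kappa_j^2v_j^2\le\bar\kappa(1+\bar\kappa)^2\operatorname{tr}\{B_*^2(I-A_*)\}\le\bar\kappa(1+\bar\kappa)^2J_*.$$
Combining this with (S18) proves the theorem. ∎
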